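# Ellipsoid Approximation Using Well-Chosen Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the covariance ellipsoid of a random vector can be approximated by the ellipsoid generated by $N$ of its values, when these values may be chosen. For a vector in the unit ball of $\ell_2$, the optimal Hausdorff error is of order $1/\sqrt N$. For the square root of the covariance, which maps the ball onto the ellipsoid, the optimal error in operator norm is of order $\log\log N/\sqrt N$. One fixed vector needs the double logarithm for every large $N$, and weights do not remove it from the worst case. For independent samples the two errors have the same worst-case order, $\sqrt{\log N/N}$.

## 1 Introduction

Let $X:(\Omega,\mu)\to\ell_2^n$, $1\le n\le\infty$, be a square integrable random vector. An *$N$-sample* is any list of values $x_i=X(t_i)$, $i\le N$, with repetitions allowed. Put
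$$\Lambda=\mathbb E\,X\otimes X,\qquad \hat\Lambda=\frac1N\sum_{i=1}^N x_i\otimes x_i .$$
Mendelson and Pajor [16] compared the ellipsoids $\mathcal E=\Lambda^{1/2}B_2$ and $\hat{\mathcal E}=\hat\Lambda^{1/2}B_2$, where $B_2$ is the unit ball, for independent samples. They closed by proposing an additive notion of approximation:
$$\hat{\mathcal E}\subset\mathcal E+\delta B_2\quad\text{and}\quad\mathcal E\subset\hat{\mathcal E}+\delta B_2 .$$
The least such $\delta$ is the Hausdorff distance, which we denote by $\rho(\hat\Lambda,\Lambda)$. Part of this error is due to chance, and part is forced by having only $N$ points. Our two questions concern the second part.

**Question 1.** *If $\|X\|\le1$, how small is $\rho(\hat\Lambda,\Lambda)$ for the best $N$-sample?*

Independent samples cannot in general do better than $\sqrt{\log N/N}$: if $X$ is uniform on about $2N/\log N$ orthonormal vectors, one of them is likely to be missed.

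Logarithms of this kind have been removed from other problems by spectral sparsification [4, 5, 6] and by the solution of the Kadison–Singer problem [9, 15]. Applied to a regularized whitening of $X$, those methods give a sample, weighted in the case of sparsification, with
$$|\langle(\hat\Lambda-\Lambda)v,v\rangle|\le\varepsilon\langle\Lambda v,v\rangle+\frac{C}{\varepsilon N}\|v\|^2\tag{1.1}$$
for one prescribed $\varepsilon\in(0,1]$. The best choice of $\varepsilon$ yields only $\rho\le CN^{-1/3}$. To reach $N^{-1/2}$, one sample must satisfy (1.1) for every $\varepsilon$.

Often one needs the map that generates the ellipsoid, for example to turn white noise into noise with covariance $\Lambda$.

**Question 2.** *How small is $\Delta(\hat\Lambda,\Lambda)=\|\hat\Lambda^{1/2}-\Lambda^{1/2}\|$ for the best $N$-sample?*

Goffin and Hoffman [10] proved that $\rho$ and $\Delta$ are equivalent up to a factor depending on the dimension. The usual dimension-free estimate $\Delta\le\|\hat\Lambda-\Lambda\|^{1/2}$, combined with [16, Theorem 5], gives $(\log N/N)^{1/4}$.

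We have not found either question in the literature. For the worst $X$ in the unit ball of $\ell_2$, the answers are as follows, up to absolute constants.

| | $\rho$ | $\Delta$ |
|---|---|---|
| best sample | $1/\sqrt N$ | $\log\log N/\sqrt N$ |
| independent sample | $\sqrt{\log N/N}$ | $\sqrt{\log N/N}$ |

The double logarithm comes from the Rademacher–Menshov phenomenon. The relevant principal lengths occupy about $L=\log N$ dyadic scales, and the maximal partial sum of an orthogonal series with $L$ terms can be $\log L$ times larger than the whole sum.

The closest precedent is an inequality of Aleksandrov and Peller [2]: the map $T\mapsto|T|=(T^*T)^{1/2}$ is Lipschitz up to a sharp double logarithm. Sharpness there requires one bad perturbation, whereas we need a distribution for which *every* sample is bad.

### 1.1 Some Preliminaries

All spaces are real, and $c,C,N_0,L_0$ are positive absolute constants. The values of $c$ and $C$ may change from line to line. We write $(b\otimes a)v=\langle a,v\rangle b$, $\|W\|_{L_p}=(\mathbb E\|W\|^p)^{1/p}$ and $\operatorname{LL}(x)=\log\log(16+x)$. As in [16],
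$$d=\min\{n,N\},\qquad Q_N=\big(\mathbb E\max_{i\le N}\|X_i\|^2\big)^{1/2},$$
where the $X_i$ are independent copies of $X$.

The support function of $\Sigma^{1/2}B_2$ is $h_\Sigma(v)=\langle\Sigma v,v\rangle^{1/2}$. Hence
$$\rho(\Sigma,\Sigma')=\sup_{\|v\|=1}|h_\Sigma(v)-h_{\Sigma'}(v)|\le\Delta(\Sigma,\Sigma')\le\|\Sigma-\Sigma'\|^{1/2},\tag{1.2}$$
where the last step uses operator monotonicity of the square root.

We quote three results. The first is a recent theorem of Akbas and Sra, which builds on [11]. It is the main external input to our choice of sample, and it enters only through Lemma 3.

**Theorem 1.** [1, Theorem 3.4] *For symmetric matrices $A_1,\dots,A_M$ there are signs $\varepsilon_i$ with*
$$\Big\|\sum_i\varepsilon_iA_i\Big\|\le C\Big(\Big\|\sum_iA_i^2\Big\|+\max_i\operatorname{tr}A_i^2\Big)^{1/2}.$$

The second is Arveson's distance formula.

**Theorem 2.** [3] *Let $P_0,\dots,P_K$ be orthogonal projections summing to the identity of a finite dimensional space. For every operator $T$ there is an operator $Y$ with $P_kYP_l=P_kTP_l$ for all $k>l$, and*
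$$\|Y\|=\max_k\|P_{\ge k}TP_{<k}\|,$$
*where $P_{\ge k}=\sum_{j\ge k}P_j$ and $P_{<k}=I-P_{\ge k}$.*

The third is the noncommutative Khintchine inequality for rank one operators, together with Rudelson's consequence of it.

**Theorem 3.** [14, 16, 17] *Let $p=2+\log N$. For vectors $y_i,z_i$ and independent random signs $\varepsilon_i$, $i\le N$,*
$$\Big\|\sum_i\varepsilon_iy_i\otimes z_i\Big\|_{L_p}\le C\sqrt p\,\max\Big\{\Big\|\sum_i\|z_i\|^2y_i\otimes y_i\Big\|,\Big\|\sum_i\|y_i\|^2z_i\otimes z_i\Big\|\Big\}^{1/2}.$$
*For independent copies $Z_1,\dots,Z_N$ of a random vector $Z$,*
$$\mathbb E\Big\|\sum_iZ_i\otimes Z_i\Big\|\le C\big(N\|\mathbb EZ\otimes Z\|+p\,\mathbb E\max_i\|Z_i\|^2\big).$$

For a positive invertible operator $S$, the unique solution $F$ of $SF+FS=D$ is
$$\mathcal T_S(D)=\int_0^\infty e^{-tS}De^{-tS}\,dt .$$
The next two lemmas reduce estimates of square roots to estimates of this linear map.

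**Lemma 1.** *Let $F=\mathcal T_S(D)$, and let $P,P'$ be spectral projections of $S$, with $S\ge r$ on the range of $P$.*

1. *If $S\ge r'$ on the range of $P'$, then $\|PFP'\|\le\|PDP'\|/(r+r')$.*
2. *If $S\le r$ on the range of $P'$, then $\|PFP'\|\le\frac32\|S^{-1}PDP'\|$.*

**Proof.** The integral gives the first part. For the second, $V=PFP'$ satisfies
$$V=(S+r/2)^{-1}P\,\big(PDP'-V(S-r/2)P'\big).$$
Since $\|(S+r/2)^{-1}P\|\le2/(3r)$ and $\|(S-r/2)P'\|\le r/2$, we get $\|V\|\le\|S^{-1}PDP'\|+\|V\|/3$. ∎

**Lemma 2.** *Let $A,B$ be positive operators, let $\eta>0$, and define $S=\max\{A,\eta\}$ by functional calculus. Suppose that $SY+Y^*S=B^2-A^2$.*

1. *If $n<\infty$, then $\|A-BU\|\le2\eta+2\|Y\|$ for some orthogonal $U$.*
2. *If $Y$ is symmetric, then $\|A-B\|\le2\eta+4\|Y\|$.*

**Proof.** Put $T=S+Y$, so that $\|T-A\|\le\eta+\|Y\|$. We have
$$T^*T-B^2=(S^2-A^2)+Y^*Y,\qquad 0\le S^2-A^2\le\eta^2 .$$
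By (1.2), $\||T|-B\|\le\eta+\|Y\|$. The polar decomposition $T^*=|T|U$ gives the first part. If $Y$ is symmetric, then $T\ge-\|Y\|$, so $\||T|-T\|\le2\|Y\|$, which gives the second. ∎

## 2 Results

The following two theorems answer Questions 1 and 2 for all $n$ and $N$.

**Theorem 4.** *For every square integrable $X$ in $\ell_2^n$ and every $N$, there is an $N$-sample with*
$$\rho(\hat\Lambda,\Lambda)\le C\frac{Q_N}{\sqrt N}\qquad\text{and}\qquad\Delta(\hat\Lambda,\Lambda)\le C\frac{Q_N\operatorname{LL}(d)}{\sqrt N}.$$

**Theorem 5.** *Each of the following holds for a suitable $X$ with $\|X\|\le1$.*

1. *Given $n$ and $N$, the vector $X$ lies in $\ell_2^n$ and every $N$-sample has $\rho(\hat\Lambda,\Lambda)\ge1/(2\sqrt N)$.*
2. *Given $n$ and $N$, the vector $X$ lies in $\ell_2^n$ and every $N$-sample has $\Delta(\hat\Lambda,\Lambda)\ge c\operatorname{LL}(d)/\sqrt N$.*
3. *The vector $X$ lies in $\ell_2$ and does not depend on $N$. For every $N\ge N_0$, every $N$-sample has $\Delta(\hat\Lambda,\Lambda)\ge c\log\log N/\sqrt N$.*
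4. *Given $N\ge N_0$, the vector $X$ lies in $\ell_2^N$, and for every $N$-sample and all weights $w_i\ge0$,*
$$\Delta\Big(\sum_iw_ix_i\otimes x_i,\Lambda\Big)\ge c\,\frac{\log\log N}{\sqrt N}.$$

For kernels, Theorem 4 takes the following form.

**Corollary 1.** *Let $K$ be a measurable positive definite kernel with $K(t,t)\le1$ and a separable reproducing kernel Hilbert space $H_K$. For each $N$ there are $t_1,\dots,t_N$ such that every $f\in H_K$ satisfies*
$$\Big|\Big(\frac1N\sum_if(t_i)^2\Big)^{1/2}-\|f\|_{L_2(\mu)}\Big|\le\frac{C\|f\|_{H_K}}{\sqrt N}.$$
*The ordered eigenvalues $\lambda_j$ of the integral operator and $\hat\lambda_j$ of the matrix $(K(t_i,t_k)/N)$ satisfy $\sup_j|\hat\lambda_j^{1/2}-\lambda_j^{1/2}|\le C/\sqrt N$.*

Indeed, take $X(t)=K(t,\cdot)$ and use (1.2) and the min-max principle.

### 2.1 Comparing Two Ellipsoids

We first show that ellipsoids which are close as sets are always generated by operators which are close. The logarithm is the cost of requiring both operators to be positive.

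**Theorem 6.** *Let $A,B$ be positive operators on $\ell_2^n$ with $\rho(A^2,B^2)\le\delta$, where $\delta>0$.*

1. *If $n<\infty$, there is an orthogonal $U$ with $\|A-BU\|\le C\delta$.*
2. *For every $n\le\infty$,*
$$\|A-B\|\le C\delta\min\big\{\log(2n),\ \operatorname{LL}(\|A^2-B^2\|/\delta^2)\big\}.$$

**Proof.** By scaling, let $\delta=1$. Put $D=B^2-A^2$ and $S=\max\{A,1\}$. For $r>0$, define the Euclidean norm $\|v\|_r^2=r^{-1}\|Sv\|^2+r\|v\|^2$. Then
$$|\langle Dv,v\rangle|\le\|v\|(2\|Av\|+\|v\|)\le3\|v\|\|Sv\|\le\tfrac32\|v\|_r^2 .$$
As $D$ is symmetric, $|\langle Du,v\rangle|\le\frac32\|u\|_r\|v\|_r$.

Let $P,P'$ be spectral projections on whose ranges $S\ge r$ and $S\le2r$, respectively. Unit vectors $u,v$ satisfy $\|S^{-1}Pu\|_r^2\le2/r$ and $\|P'v\|_r^2\le5r$. Therefore
$$\|S^{-1}PDP'\|\le5.\tag{2.1}$$

For an integer $K\ge0$, let $P_k$ be the spectral projection of $S$ on $[2^k,2^{k+1})$ when $0\le k<K$, and let $P_K$ be that on $[2^K,\infty)$. By (2.1), $\|P_kDP_k\|\le10\cdot2^k$ for $k<K$.

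For the first part, take $2^K>\|S\|$. Theorem 2 and (2.1) give $Y_0$ with $\|Y_0\|\le5$ and $P_kSY_0P_l=P_kDP_l$ for $k>l$. The symmetric operator $D_1=D-SY_0-Y_0^*S$ satisfies $P_kD_1P_l=-P_kY_0^*SP_l$ for $k>l$. Together with the bound on the diagonal blocks of $D$, this gives
$$\|P_kD_1P_l\|\le30\cdot2^{\min\{k,l\}}\quad\text{for all }k,l.$$
By Lemma 1, $Y_1=\mathcal T_S(D_1)$ has $\|P_kY_1P_l\|\le30\cdot2^{-|k-l|}$. Summing over block diagonals, $\|Y_1\|\le90$. Now apply Lemma 2 to $Y=Y_0+Y_1$.

For the second part, take the least $K\ge0$ with $2^K\ge\|D\|$, and put $F=\mathcal T_S(D)$. The number $m$ of nonzero $P_k$ is at most $\min\{n,K+1\}$. By Lemma 1, $\|P_kFP_k\|\le5$ for every $k\le K$.

Call $PFP'$ a *corner* if $P$ and $P'$ are sums of projections $P_k$, and each index in $P$ exceeds each index in $P'$. By Lemma 1 and (2.1), corners have norm at most $15/2$.

As in the proof of the Rademacher–Menshov inequality, bisect the list of nonzero $P_k$ repeatedly. This splits the part of $F$ below the block diagonal into $\lceil\log_2m\rceil$ generations of corners. Corners of one generation have mutually orthogonal domains and mutually orthogonal ranges. Since $F$ is symmetric,
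$$\|F\|\le5+15\lceil\log_2m\rceil,$$
and Lemma 2 completes the proof. ∎

Since $\rho(T^*T,T'^*T')\le\|T-T'\|$, the second part contains the inequality from [2] mentioned in the introduction.

### 2.2 Choosing the Sample

The key step is a signing whose error in each direction is controlled by the width of the ellipsoid in that direction.

**Lemma 3.** *Let $x_1,\dots,x_M\in B_2$ and $\Sigma=\sum_ix_i\otimes x_i$. There are signs with $|\sum_i\varepsilon_i|\le1$ such that, for all $v$,*
$$\Big|\sum_i\varepsilon_i\langle x_i,v\rangle^2\Big|\le C\|v\|\,h_\Sigma(v).$$

**Proof.** We may work in the span of the $x_i$. Adding a zero vector if needed, assume that $M$ is even. Let $r$ range over $1,2,4,\dots,2^m$, where $2^m\ge\sqrt M$, and set
$$W_r=(r^{-1}\Sigma+rI)^{-1/2},\qquad T_i=\bigoplus_rW_rx_i\otimes W_rx_i .$$
Since $\|W_rx_i\|^2\le1/r$,
$$\operatorname{tr}T_i^2\le\sum_rr^{-2}\le\frac43,\qquad\sum_iT_i^2\le\bigoplus_rr^{-1}W_r\Sigma W_r\le I .$$
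Neither bound depends on the number of scales.

Apply Theorem 1 to $A_j=T_{2j-1}-T_{2j}$, using $A_j^2\le2T_{2j-1}^2+2T_{2j}^2$. We obtain signs with sum zero for which $D=\sum_i\varepsilon_ix_i\otimes x_i$ satisfies $\|W_rDW_r\|\le C$ for every $r$.

For a unit vector $v$, put $h=h_\Sigma(v)\le\sqrt M$. Then $|\langle Dv,v\rangle|\le C(h^2/r+r)$. If $h\ge1$, choose $r\in[h,2h]$. If $h<1$, use $|\langle Dv,v\rangle|\le h^2\le h$. ∎

We pass from signs to multiplicities by the binary rounding of Lovász, Spencer and Vesztergombi [13].

**Lemma 4.** *Let $x_1,\dots,x_M\in B_2$, and write $\Sigma(a)=\sum_ia_ix_i\otimes x_i$. For $a\in[0,\infty)^M$ there are $b_i\in\{\lfloor a_i\rfloor,\lceil a_i\rceil\}$ with $\rho(\Sigma(a),\Sigma(b))\le C$. If $\sum_ia_i$ is an integer, we may also require $\sum_ib_i=\sum_ia_i$.*

**Proof.** There are finitely many candidates $b$. By continuity we may therefore assume that the $a_i$ are dyadic rationals, perturbing only the non-integer coordinates and preserving an integer sum.

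Suppose that $a\in2^{-j}\mathbb Z^M$ with $j\ge1$, and let $I=\{i:2^ja_i\text{ is odd}\}$. Apply Lemma 3 to $(x_i)_{i\in I}$. Set $a_i'=a_i+2^{-j}\varepsilon_i$ on $I$ and $a_i'=a_i$ elsewhere. Then $a'\in2^{1-j}\mathbb Z^M$, and no coordinate has crossed or left an integer. If $\sum_ia_i$ is an integer, then $|I|$ is even and the sum is preserved.

Since $a_i\ge2^{-j}$ on $I$, every unit vector $v$ satisfies
$$|h_{\Sigma(a')}(v)^2-h_{\Sigma(a)}(v)^2|\le C2^{-j/2}h_{\Sigma(a)}(v).$$
Thus $\rho(\Sigma(a'),\Sigma(a))\le C2^{-j/2}$. Repeat down to $j=1$ and add the errors. ∎

**Proof of Theorem 4.** Scale so that $Q_N=1/2$, and let $\Omega_0=\{\|X\|>1\}$. By Markov's inequality, $(1-\mu(\Omega_0))^N\ge3/4$. The events that $X_i$ is the only copy outside $B_2$ are disjoint, so
$$Q_N^2\ge\tfrac34N\,\mathbb E\|X\|^21_{\Omega_0}.$$
In particular, $\mathbb E\|X\|^21_{\Omega_0}\le1/N$.

On $\Omega_0$, replace $X$ by one of its values in $B_2$. The covariance $\Lambda'$ of the resulting vector $X'$ satisfies
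$$\rho(\Lambda,\Lambda')\le(\mathbb E\|X-X'\|^2)^{1/2}\le2/\sqrt N,\qquad\|\Lambda-\Lambda'\|\le2/N.$$

The law of large numbers in the Hilbert–Schmidt norm gives values $x_i$ of $X'$ and a convex combination $\Lambda''=\sum_{i\le M}\alpha_ix_i\otimes x_i$ with $\|\Lambda'-\Lambda''\|\le1/N$. If $n<\infty$, Carathéodory's theorem allows $M\le n^2+1$.

Apply Lemma 4 to $a_i=N\alpha_i$, and take $x_i$ with multiplicity $b_i$. This is an $N$-sample, and
$$\rho(\hat\Lambda,\Lambda'')\le C/\sqrt N,\qquad\|\hat\Lambda-\Lambda''\|\le\min\{1,M/N\}.$$
By (1.2) and the triangle inequality, $\rho(\hat\Lambda,\Lambda)\le C/\sqrt N$ and $N\|\hat\Lambda-\Lambda\|\le5d^2$. The second part of Theorem 6 now bounds $\Delta$. ∎

The same rounding gives a Kadison–Singer theorem for ellipsoids.

**Corollary 2.** *Let $x_1,\dots,x_M\in B_2$ and $\Sigma_I=\sum_{i\in I}x_i\otimes x_i$, and let $\Sigma$ be the full sum. For every integer $r\ge1$ there is a partition $I_1,\dots,I_r$ with $\rho(\Sigma_{I_j},\Sigma/r)\le C$ for all $j$.*

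**Proof.** Let $r\ge2$, $r_1=\lfloor r/2\rfloor$, $r_2=r-r_1$ and $\theta=r_1/r$. Lemma 4 with all $a_i=\theta$ gives a set $I$. Let $h,h_1,h_2$ be the support functions for $\Sigma,\Sigma_I,\Sigma_{I^c}$ at a unit vector. Then $|h_1-\sqrt\theta h|\le C$ and
$$|h_2^2-(1-\theta)h^2|=|h_1^2-\theta h^2|\le2Ch .$$
Hence $|h_j/\sqrt{r_j}-h/\sqrt r|\le3C/\sqrt{r_j}$ for $j=1,2$. Split $I$ into $r_1$ parts and $I^c$ into $r_2$ parts in the same way. Since $r_j\le2r/3$, the errors along each branch are dominated by a geometric series. ∎

The theorem of Marcus, Spielman and Srivastava [15] gives $\|\Sigma_{I_j}\|^{1/2}\le\|\Sigma/r\|^{1/2}+1$, which bounds the circumradius of each part. At the cost of a larger constant, Corollary 2 controls its width in every direction, from above and below.

### 2.3 The Lower Bound

We use a form of the Hilbert matrix that underlies Menshov's example (see [12]). For an integer $L$, put
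$$u_{kl}=\frac1{L\sin\theta_{kl}},\qquad\theta_{kl}=\frac{\pi(k-l+1/2)}L,\qquad1\le k,l\le L .$$
This matrix is orthogonal. Its rows have norm one because $\sum_{j=0}^{L-1}\sin^{-2}(x+j\pi/L)=L^2\sin^{-2}(Lx)$. For $k\ne k'$,
$$\frac1{\sin\theta_{kl}\sin\theta_{k'l}}=\frac{\cot\theta_{k'l}-\cot\theta_{kl}}{\sin(\pi(k-k')/L)},$$
and this sums to zero over $l$ by periodicity.

Define
$$\beta_k=\sum_{l=1}^L\frac{u_{kl}}{1+2^{l-k}} .$$
The factor $(1+2^{l-k})^{-1}$ differs from $1_{\{l\le k\}}$ by at most $2^{-|k-l|}$, and $|u_{kl}|\le1$. Hence $\beta_k\ge\sum_{l\le k}u_{kl}-3\ge\pi^{-1}\log k-3$. Fix $L_0\ge9$ so that
$$\beta_k\ge\tfrac14\log L\qquad\text{whenever }L\ge L_0\text{ and }k>L/2.\tag{2.2}$$

Let $L\ge L_0$, $J=16^L$ and
$$H=\mathbb R^{J\times L}\oplus H_1\oplus\dots\oplus H_L,\qquad\dim H_k=4^kJ .$$
Then $\dim H\le2^{6L+1}$. Denote the standard basis of the first summand by $(e_{a,l})$.

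Choose $(a,k)$ uniformly in $\{1,\dots,J\}\times\{1,\dots,L\}$. Then choose $\xi$ uniformly among the vertices of a regular simplex inscribed in the unit sphere of $H_k$, and set
$$Z=\sum_{l=1}^L2^{-l}u_{kl}e_{a,l}+\xi .$$
We call $(a,k)$ the *type* of this value. Note that $\|Z\|\le2$.

Given the type, $\xi$ is centered and has covariance $I/\dim H_k$ on $H_k$. By orthogonality of $(u_{kl})$, the covariance $G$ of $Z$ is diagonal. More precisely, with
$$s_l=2^{-l}(JL)^{-1/2},$$
the operator $S=G^{1/2}$ multiplies both $e_{a,l}$ and the vectors of $H_l$ by $s_l$. Its least eigenvalue satisfies
$$s_L=2^{-3L}L^{-1/2}\ge2^{-7L/2}\log L.\tag{2.3}$$

**Lemma 5.** *Let $z_1,\dots,z_m$ be values of $Z$, let $w_i\ge0$, and put $\hat G=\sum_iw_iz_i\otimes z_i$. If $\Delta(\hat G,G)\le s_L/2$, then $\sum_iw_i\le9/4$. If in addition $m\le2J^2$, then*
$$\Delta(\hat G,G)\ge\frac{\log L}{100\sqrt m}.$$

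**Proof.** Write $E=\hat G^{1/2}-S$, and let $\omega_{a,k}$ be the total weight of type $(a,k)$. The vector $y=\sum_lu_{kl}s_l^{-1}e_{a,l}$ has $\|Sy\|=1$ and $\|y\|\le1/s_L$. Its inner product with a value of $Z$ is $\sqrt{JL}$ if that value has type $(a,k)$, and is zero otherwise. Thus $|(JL\omega_{a,k})^{1/2}-1|\le\|Ey\|\le1/2$, that is,
$$\frac1{4JL}\le\omega_{a,k}\le\frac9{4JL}.\tag{2.4}$$
Summing gives the first assertion.

Let $F=\mathcal T_S(\hat G-G)$. Since $\hat G-G=SE+ES+E^2$, Lemma 1 gives
$$\|F\|\le\|E\|+\frac{\|E\|^2}{2s_L}\le2\|E\|.\tag{2.5}$$

Choose an $a$ that occurs in the types of at most $m/J$ of the $z_i$. Let $I_k$ be the set of indices of type $(a,k)$, and let $n_k=|I_k|$. By (2.4), $n_k\ge1$. Also $n_k\le2J\le\frac12\dim H_k$.

Distinct vertices of the simplex have inner product $-1/\dim H_k$. Writing $\xi_i$ for the simplex component of $z_i$, we get
$$\Big\|\sum_{i\in I_k}w_i\xi_i\Big\|^2\ge\sum_{i\in I_k}w_i^2-\frac{\omega_{a,k}^2}{\dim H_k}\ge\frac{\omega_{a,k}^2}{2n_k}\ge\frac1{32J^2L^2n_k}.$$

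Now test $F$ on the unit vector $v=L^{-1/2}\sum_le_{a,l}$. The component of $Fv$ in $H_k$ is
$$\frac1{\sqrt L}\sum_l\frac{2^{-l}u_{kl}}{s_l+s_k}\sum_{i\in I_k}w_i\xi_i=\sqrt J\,\beta_k\sum_{i\in I_k}w_i\xi_i .$$
By the Cauchy–Schwarz inequality, $\sum_{k>L/2}1/n_k\ge L^2J/(4m)$. Using (2.2),
$$\|Fv\|^2\ge\frac1{32JL^2}\sum_{k>L/2}\frac{\beta_k^2}{n_k}\ge\frac{\log^2L}{2048\,m}.$$
The second assertion follows from (2.5). ∎

**Proof of Theorem 5.** For part 1, let $X=e_1$ with probability $1/(4N)$, and $X=0$ otherwise. Then $h_\Lambda(e_1)=1/(2\sqrt N)$, while $h_{\hat\Lambda}(e_1)$ is either zero or at least $1/\sqrt N$. By (1.2), this also proves part 2 when $d$ is bounded by an absolute constant.

Next, suppose that $X$ is distributed as $Z/2$ with probability $q$, and is otherwise orthogonal to $H$. We claim that
$$2^{7L}\le qN\le2^{8L-1}\quad\Longrightarrow\quad\Delta(\hat\Lambda,\Lambda)\ge\frac{c\log L}{\sqrt N}\ \text{ for every $N$-sample}.\tag{2.6}$$
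Both $\Lambda$ and $\hat\Lambda$ leave $H$ invariant. Their restrictions are $qG/4$ and $q\hat G/4$, where $\hat G$ comes from the $m$ nonzero sample points in $H$, with weights $w_i=1/(qN)$. So it suffices to show that $\Delta(\hat G,G)\ge c\log L/\sqrt{qN}$.

If $\Delta(\hat G,G)>s_L/2$, this follows from (2.3). Otherwise the first assertion of Lemma 5 gives $m\le9qN/4\le2J^2$, and the second assertion applies. This proves (2.6).

For part 2, take $L=\lfloor\frac18\log_2d\rfloor$, which we may assume is at least $L_0$. Then $H$ embeds in $\ell_2^n$. Use (2.6) with $q=2^{7L}/N$, and let $X=0$ with the remaining probability.

For part 3, take the orthogonal sum of the spaces $H$ over all $L\ge L_0$. Let $X$ be the corresponding $Z/2$ with probability $2^{-L}$, and zero with the remaining probability. Given a large $N$, the choice $L=\lfloor\frac18\log_2N\rfloor$ satisfies $2^{8L}\le N\le2^{9L-1}$. Hence (2.6) applies with $q=2^{-L}$.

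For part 4, take $L=\lceil\frac18\log_2N\rceil$ and $X=Z/2$. For large $N$ we have $\dim H\le2^{7L}\le N\le J^2$. Apply (2.3) if $\Delta(\hat G,G)>s_L/2$, and Lemma 5 with $m=N$ otherwise. ∎

### 2.4 Independent Samples

In view of Theorem 5, one might expect independent samples to lose a double logarithm in passing from $\rho$ to $\Delta$. They do not.

**Theorem 7.** *If the sample consists of $N$ independent copies of $X$, then*
$$\mathbb E\,\|\hat\Lambda^{1/2}-\Lambda^{1/2}\|\le CQ_N\sqrt{\frac{\log(2N)}N}.$$

The reason is that only nearby scales contribute the factor $\sqrt{\log N}$. The next lemma makes this precise. Throughout, $p=2+\log N$ and the $\varepsilon_i$ are independent random signs.

**Lemma 6.** *Let $a_i,b_i$, $i\le N$, satisfy $\|a_i\|\le1$, $\sum_ib_i\otimes b_i\le I$ and $\sum_i\|b_i\|^2a_i\otimes a_i\le\theta^2I$, where $0<\theta\le1$. Then $W=\sum_i\varepsilon_ib_i\otimes a_i$ satisfies*
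$$\|W\|_{L_p}\le C(1+\sqrt{p\theta}).$$

**Proof.** Let $W'$ be an independent copy of $W$. In the expansions of both $WW^*$ and $WW'^*$, the terms with equal indices sum to an operator of norm at most one. Decoupling the remaining terms (see [8]),
$$\|W\|_{L_p}^2\le\|WW^*\|_{L_p}\le C\big(1+\|WW'^*\|_{L_p}\big).$$
Apply Theorem 3, conditionally on $W'$, to $WW'^*=\sum_i\varepsilon_ib_i\otimes W'a_i$. This gives
$$\|WW'^*\|_{L_p}\le C\sqrt p\,\Big(\big\|\max_i\|W'a_i\|\big\|_{L_p}+\theta\|W'\|_{L_p}\Big).$$
Now $\mathbb E\|W'a_i\|^2=\sum_j\langle a_j,a_i\rangle^2\|b_j\|^2\le\theta^2$. By the Khintchine–Kahane inequality and $N^{1/p}\le e$, the first term in parentheses is at most $C\theta\sqrt p$. By Theorem 3, so is the second. ∎

**Proof of Theorem 7.** Scale so that $Q_N=1$, and put $S=\max\{(N\Lambda)^{1/2},\sqrt p\}$. By Lemma 2 and symmetrization,
$$\sqrt N\,\mathbb E\Delta(\hat\Lambda,\Lambda)\le2\sqrt p+8\,\mathbb E\|F\|,\qquad F=\mathcal T_S(D),\quad D=\sum_i\varepsilon_iX_i\otimes X_i .$$
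Let $R=\max_i\|X_i\|$ and $\kappa^2=\|\sum_iS^{-1}X_i\otimes S^{-1}X_i\|$. Then $\mathbb ER^2=1$, and Theorem 3 gives $\mathbb E\kappa^2\le C$. By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb E_\varepsilon\|F\|\le CR\kappa\sqrt p$ for a fixed nonzero sample.

For $k\ge0$, let $r_k=2^k\sqrt p$, and let $P_k$ be the spectral projection of $S$ on $[r_k,2r_k)$. Since $\|\Lambda\|\le1$, at most $p$ of these projections are nonzero. For $l,m\ge0$, write
$$W_{l,m}=S^{-1}P_{\ge l+m}DP_l=\sum_i\varepsilon_ib_i\otimes a_i,\qquad a_i=P_lX_i,\quad b_i=S^{-1}P_{\ge l+m}X_i .$$
These vectors satisfy
$$\|a_i\|\le R,\qquad\|b_i\|\le R/r_{l+m},\qquad\sum_ib_i\otimes b_i\le\kappa^2I,\qquad\sum_ia_i\otimes a_i\le4r_l^2\kappa^2I .$$
Thus Lemma 6 applies to $a_i/R$ and $b_i/(2\kappa)$ with $\theta=2^{-m}$. Since $p^{1/p}\le2$, the quantity $\gamma_m=\max_l\|W_{l,m}\|$ satisfies
$$\mathbb E_\varepsilon\gamma_m\le CR\kappa\big(1+2^{-m/2}\sqrt p\big).\tag{2.7}$$

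Set $m_0=\lceil\log_2p\rceil\ge1$. By the first part of Lemma 1, the block diagonal $\sum_lP_{l+m}FP_l$ has norm at most $2\gamma_m$. By the second part, each $P_{\ge l+m_0}FP_l$ has norm at most $\frac32\gamma_{m_0}$. At most $p$ of the latter operators are nonzero, and they have orthogonal domains. Since $F$ is symmetric,
$$\|F\|\le4\sum_{m<m_0}\gamma_m+3\sqrt p\,\gamma_{m_0}.$$
By (2.7), $\mathbb E_\varepsilon\|F\|\le CR\kappa(m_0+\sqrt p)\le CR\kappa\sqrt p$. ∎

Together with (1.2) and the example after Question 1, this gives the second row of the table.

### 2.5 Some Remarks

If weights are allowed, $Q_N$ in Theorem 4 may be replaced by $(\mathbb E\|X\|^2)^{1/2}$. To see this, apply the theorem to $X/\|X\|$ under the probability measure with density proportional to $\|X\|^2$. Part 4 of Theorem 5 shows that, for $n\ge N$, no other change of density improves the worst-case order of $\Delta$.

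The factor $\log(2n)$ in Theorem 6 is optimal, so the best constant in the comparison $\Delta\le C_n\rho$ of Goffin and Hoffman has order $\log n$. The example is of the kind used to show that $T\mapsto|T|$ is not Lipschitz (see [7]). Let $A=\operatorname{diag}(2^{-k})_{k\le n}$, let $U=(u_{kl})$ with $L=n$, and put $B_t=|A+tU|$. Then $\rho(A^2,B_t^2)\le t$, and as $t\downarrow0$,
$$\frac{(B_t-A)_{kl}}t\longrightarrow\frac{2^{-k}u_{kl}+2^{-l}u_{lk}}{2^{-k}+2^{-l}} .$$
For $k<l$, this limit is within $2^{1+k-l}$ of $u_{kl}\le-1/(\pi(l-k))$. Testing on the constant vector shows that the limiting matrix has norm at least $c\log n-C$.

Finally, the sample in Theorem 4 depends on $N$. We do not know whether every bounded $X$ admits one infinite sequence whose first $N$ terms achieve Hausdorff error $O(N^{-1/2})$ for all $N$.
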